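\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bF}{\overline F}
\newcommand{\yma}{\widetilde y_{MA}}
\newcommand{\ASE}{\mathrm{ASE}}

\title{Model-assisted local linear estimation with associated kernels on the half-line: a phase transition and a Cauchy limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the choice of associated kernel affects the local linear model-assisted estimator of a finite population mean, for an auxiliary variable supported on $[0,\infty)$. Let $\xi$ be its extreme value index, let the kernel be log-concave with width of order $hx^\theta$ at large $x$, and let $h=n^{-\eta}$. Under simple random sampling, the estimator is asymptotically normal with the Godambe--Joshi variance if $(1-\theta)\xi+2\eta<1$. If the inequality is reversed, it is not root-$n$ consistent and the coverage of the usual confidence interval tends to zero. For the Gaussian, Epanechnikov and gamma kernels we obtain a Cauchy limit with an explicit scale. At the usual bandwidth, the critical Pareto index is $5/3$ for the symmetric kernels and $5/6$ for the gamma kernel. We also find the exact convergence exponent of the regression fit. Even for an exponential auxiliary variable, the best rate for these three kernels is $n^{-2/3}$ instead of $n^{-4/5}$. A Student kernel restores the exponent $4/5$ precisely when it has between four and seven degrees of freedom.
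\end{abstract}

\section{Introduction}

Model-assisted estimation improves on the estimator of Horvitz and Thompson (1952) by predicting the study variable from an auxiliary variable and correcting the predictions with weighted residuals (S\"arndal et al., 1992). Its benchmark is the lower bound of Godambe and Joshi (1965), abbreviated GJ. Breidt and Opsomer (2000) proved that local polynomial predictions lead to asymptotic normality and attain this bound when the auxiliary variable has compact support. An et al.\ (2026) obtain such conclusions for general cross-fitted predictors that converge in mean square.

Many auxiliary variables are positive and skewed. This motivates associated kernels, whose shape depends on the target point. Chen (2002) introduced gamma kernels in local linear regression, and Genest and Ouimet (2025) treated Dirichlet kernels. Som\'e and Dimzour\'e (2026) brought associated kernels into model-assisted estimation and argued, from numerical evidence and boundary bias at zero, that the gamma kernel is preferable on the half-line. Their theorems on the mean assume compact support, however, and give the same GJ limit for every kernel. They leave open whether the kernel matters on the half-line, and why.

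On unbounded support there is always a region where the sample is sparse relative to the bandwidth. A regression analysis can ignore that region, but the survey estimator uses a prediction for every unit. Seifert and Gasser (1996) identified the danger: in sparse regions, clustered design points give compactly supported kernels infinite unconditional variance. A small ridge (Fan, 1993) or an infinitely supported kernel (Hall and Marron, 1997; Cheng et al., 1997) recovers the classical expansions where the design density is bounded below. Viel (2026) obtains parametric rates on unbounded supports for matching estimators whose fits use a prescribed number of neighbours. We know of no earlier determination of the effect of the sparse tail on the rate or limit law of the kernel estimator.

The objective of this paper is to determine that effect. If about $M$ units lie in the sparse region, nearly tied sample points there contribute an error of order $M$, rather than $\sqrt M$, to the estimated total. Neither the usual ridge nor a Gaussian kernel prevents this. Comparing $M$ with $\sqrt n$ gives a phase transition (Theorem~\ref{thm:mean}) and a Cauchy limit (Theorem~\ref{thm:cauchy}). The gamma kernel therefore does have a first-order advantage, which comes from its growing width in the right tail. The same mechanism determines the rate of the regression fit (Theorem~\ref{thm:fit}).

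Section~\ref{sec:main} gives the estimator and the results. Section~\ref{sec:ill} specializes them to Pareto populations, and Section~\ref{sec:con} concludes. The technical proofs are in the Appendix.

\section{Model-assisted estimation on the half-line}\label{sec:main}

Let $U=\{1,\dots,N\}$ be a population with known auxiliary values $x_j\ge0$ and
\[
y_j=m(x_j)+\sigma_j\epsilon_j,\qquad \sigma_j=\sigma(x_j).
\]
The mean $\overline y=N^{-1}\sum_{j\in U}y_j$ is to be estimated from a sample $\cS$ of size $n$, drawn by simple random sampling without replacement (SRSWOR).

\subsection{Method}

An associated kernel is a density $K_{x,h}$ that concentrates at the target $x$ as $h\to0$. For a unit $j$, write $u_k=x_k-x_j$ and $K_k=K_{x_j,h}(x_k)$. The local linear prediction is $\widehat m_j=\sum_{k\in\cS}w_{jk}y_k$, where
\[
w_{jk}=e_1^\top\Big\{\sum_{l\in\cS}K_l(1,u_l)^\top(1,u_l)+\rho I\Big\}^{-1}(1,u_k)^\top K_k,\qquad \rho=\frac{\delta n}{N^3},
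\]
and $e_1=(1,0)^\top$. For fixed $\delta>0$ this is the ridge-adjusted fit of Breidt and Opsomer (2000) and Som\'e and Dimzour\'e (2026). For $\delta=0$ it is the ordinary fit. The estimator of the mean and its variance estimator are
\[
\yma=\frac1N\sum_{j\in U}\widehat m_j+\frac1n\sum_{j\in\cS}(y_j-\widehat m_j),\qquad
\widehat V=\Big(1-\frac nN\Big)\frac{\widehat\sigma^2}{n},
\]
where $\widehat\sigma^2$ is the sample variance of the residuals $y_j-\widehat m_j$.

\begin{definition}
Let $s=s(x)$ be either $h(1+x)^\theta$ with $0\le\theta\le1$, or $h(x+h^2)^{1/2}$, in which case we set $\theta=1/2$. A \emph{log-concave kernel of growth $\theta$} is a family of log-concave densities $K_{x,h}$ with mode $x$ such that, for positive constants $c$ and $C$,
\begin{equation}\label{env}
c\,\mathbf 1\{0\le v\le c\}\le sK_{x,h}(x+sv)\le Ce^{-c|v|},
\end{equation}
and whose mean is $x+o(h)$ uniformly on compact subsets of $(0,\infty)$.

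A \emph{power kernel of index $a>3$} is $h^{-1}K\{(t-x)/h\}$, where $K$ is a continuous, positive, even density and $|v|^aK(v)$ has a finite positive limit at infinity.
\end{definition}

\begin{example}
The Gaussian and Epanechnikov kernels have growth $0$. Rescaling them to width $h(1+x)$ gives growth $1$. The Student kernel with $a-1$ degrees of freedom has index $a$.

The gamma kernel is the density with shape $1+x/h^2$ and scale $h^2$, so its customary smoothing parameter is our $h^2$. It is log-concave, with mode $x$, mean $x+h^2$ and standard deviation $s=h(x+h^2)^{1/2}$. Any log-concave density has maximum of order $1/s$ and decays exponentially on the scale $s$. Also, for $0\le t\le s$,
\[
\log\{K_{x,h}(x+t)/K_{x,h}(x)\}\ge-\frac{t^2}{h^2(x+t)}\ge-1 .
\]
Hence \eqref{env} holds, and the gamma kernel has growth $1/2$.
\end{example}

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] The $x_j$ are i.i.d.\ with density $f$ and distribution $F$. Independently, the $\epsilon_j$ are i.i.d.\ with a log-concave density, mean $0$ and variance $1$. The function $\sigma$ lies between two positive constants. The sample is independent of the population, and $n/N\to q\in(0,1)$.
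\item[(A2)] The density $f$ is positive and continuously differentiable on $[0,\infty)$. With $\bF=1-F$ and $L=\bF/f$, we have $L'(x)\to\xi\in[0,\infty)$ as $x\to\infty$.
\item[(A3)] The function $m\in C^2$ is not constant, and $(1+x)^pm^{(p)}(x)$ is bounded for $p=0,1,2$.
\item[(A4)] The kernel is log-concave of growth $\theta$.
\item[(A5)] We have $h=n^{-\eta+o(1)}$ with $0<\eta<1/2$. Either $\delta=0$ and the kernel is positive on $(0,\infty)$, or $\delta>0$, $\xi\le2$ and $\eta<2/5$.
\end{itemize}

\begin{remark}
Assumption (A2) is the von Mises condition. Exponential, normal and lognormal right tails have $\xi=0$, and Pareto tails of index $\alpha$ have $\xi=1/\alpha$. Under (A1) and (A3) the study variable has light tails, so the Horvitz--Thompson estimator is always root-$n$ consistent. When $\delta=0$, an affine function may be added to $m$ without changing any estimation error.
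\end{remark}

Probabilities refer jointly to the population and the sample. An event holds \emph{with high probability} (w.h.p.) if its probability is eventually at least $1-n^{-c}$ for some $c>0$. We write $X\preceq Y$ if $X\le n^\kappa Y$ w.h.p.\ for every $\kappa>0$, and $X\approx Y$ if $X\preceq Y\preceq X$. Define
\[
\beta=(1-\theta)\xi,\qquad M=n(nh)^{-1/(1+\beta)}\ge1/h .
\]
Up to a factor $n^{o(1)}$, $M$ is the number of units at which the mean spacing exceeds the kernel width.

\subsection{Asymptotic properties}

We begin with the regression fit. Let $R_j=\widehat m_j-m(x_j)$ and $\ASE=N^{-1}\sum_{j\in U}R_j^2$.

\begin{theorem}\label{thm:fit}
\textup{(i)} Under \textup{(A1)--(A5)}, $\ASE\approx h^4+M^2/n$.

\textup{(ii)} Replace \textup{(A4)} by a power kernel of index $a$, and suppose that $\xi=0$, $\delta=0$ and $\mathrm{Cov}\{x_1,m(x_1)\}\ne0$. Then
\[
\ASE\approx h^4+h^{a-1}+\frac1{nh}+\frac{h^{-2(a-2)/(a+4)}}n .
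\]
Both statements hold simultaneously on any deterministic grid of $n^{o(1)}$ bandwidths whose exponents stay in a compact subset of the range in \textup{(A5)}. They therefore apply to every data-driven choice from such a grid.
\end{theorem}

The proof is in the Appendix. Optimizing over $\eta$ gives the following.

\begin{corollary}\label{cor}
In case \textup{(i)}, the best rate is $n^{-2(1-\beta)/(3+2\beta)}$ if $\beta<1$, and $\ASE$ diverges in probability for every admissible $\eta$ if $\beta\ge1$. In case \textup{(ii)}, the best rate has exponent
\[
\min\Big\{1-\frac1a,\ \frac45,\ \frac{2(a+4)}{3(a+2)}\Big\},
\]
which equals $4/5$ if and only if $5\le a\le8$.
\end{corollary}

We turn to the mean. The GJ bound, multiplied by $n$, converges to $V=(1-q)\E\sigma^2(x_1)$.

\begin{theorem}\label{thm:mean}
Under \textup{(A1)--(A5)}, $n\widehat V\to V$ in probability, and the following hold.
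\begin{itemize}
\item[\textup{(i)}] If $\beta+2\eta<1$, then $\sqrt n(\yma-\overline y)\xrightarrow{\mathcal L}N(0,V)$.
\item[\textup{(ii)}] If $\beta+2\eta>1$, then $|\yma-\overline y|\approx(nh)^{-1/(1+\beta)}$. For every fixed $z$, the coverage probability of $\yma\pm z\widehat V^{1/2}$ tends to zero.
\item[\textup{(iii)}] If $\theta\le1/2$, then $n\E(\yma-\overline y)^2\to\infty$, even in case \textup{(i)}.
\end{itemize}
\end{theorem}

Thus the three usual kernels can reach the GJ bound on the half-line in distribution, but not in mean square.

\begin{proof}
With $\Delta_j=(N/n)\mathbf 1\{j\in\cS\}-1$,
\begin{equation}\label{dec}
N(\yma-\overline y)=\sum_{j\in U}\Delta_j\sigma_j\epsilon_j-\sum_{j\in U}\Delta_jR_j .
\end{equation}
Since $\sum_j\Delta_j^2=N(N-n)/n$, the first sum multiplied by $\sqrt n/N$ converges to $N(0,V)$. Lemmas~\ref{dense} and~\ref{sparse} give
\[
\Big|\sum_{j\in U}\Delta_jR_j\Big|\preceq M+\sqrt{nh},\qquad \sum_{j\in\cS}R_j^2=o_p(n).
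\]
The exponent $(\beta+\eta)/(1+\beta)$ of $M$ is below $1/2$ exactly when $\beta+2\eta<1$. This proves the claim on $\widehat V$, part (i), and the upper bound in (ii).

For $k\in\cS$, the coefficient of $\sigma_k\epsilon_k$ in \eqref{dec} is
\[
\Gamma_k=\Delta_k-\sum_{j\in U}\Delta_jw_{jk}.
\]
Given the $x_j$ and $\cS$, the second moment of \eqref{dec} is therefore at least $c\max_k\Gamma_k^2$. Lemma~\ref{pair}(ii), with $\Lambda=Mn^{-C\kappa}$ for a large constant $C$, gives $\max_k|\Gamma_k|\succeq M$. Relation \eqref{cw} of the Appendix completes (ii).

For (iii), part (ii) lets us assume $M\le n^{1/2+o(1)}$. Take $\Lambda=nM^{-3/4}\ge M$ in Lemma~\ref{pair}(ii). The second moment of \eqref{dec} is then at least $n^{-C\kappa}(M/\Lambda)\Lambda^2=n^{1-C\kappa}M^{1/4}$, and $\kappa$ is arbitrarily small.
\end{proof}

We next identify the limit law. Put $W(x)=h$ for the Epanechnikov kernel and $W(x)=2s(x)\sqrt{\log M}$ for the Gaussian and gamma kernels. Let $x_*$ be the largest root of $Nf(x)W(x)=1$, and set $M_*=N\bF(x_*)$. Then $M_*=Mn^{o(1)}$.

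Let $A$ and $B$ be exponential with rate $q$, and let $\Pi$ be a Poisson process on $\mathbb R$ with rate $1-q$, all independent. With $\varrho(u)=\min(A+u,B-u)$, define
\[
\mathcal C_\mu=\begin{cases}\{u:\varrho(u)>\sqrt{u^2+\mu^2}\}&\text{(Gaussian, gamma)},\\ \{u:\varrho(u)>\mu>|u|\}&\text{(Epanechnikov)},\end{cases}
\qquad H(\mu)=\sum_{u\in\Pi\cap\mathcal C_\mu}u .
\]

\begin{theorem}\label{thm:cauchy}
Assume \textup{(A1)--(A5)} with constant $\sigma$. Use either the Gaussian or gamma kernel with $\delta=0$, or the Epanechnikov kernel with $\delta>0$. In the last case assume also that $|m|\le C\bF^{\,c}$ for some $C,c>0$. Then
\[
N(\yma-\overline y)=\sqrt N\,Z_N+M_*Z_N',
\]
where $(Z_N,Z_N')$ converges in law to a pair of independent variables. The first is $N(0,\sigma^2(1-q)/q)$. The second is centred Cauchy with scale
\[
c_*=\frac\pi2\,q^2\sigma\,\E|\epsilon_1-\epsilon_2|\int_0^\infty\E|H(v^{1+\beta})|\,dv\in(0,\infty).
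\]
In particular, $\sqrt n(\yma-\overline y)\xrightarrow{\mathcal L}N(0,V)$ if and only if $M_*=o(\sqrt N)$.
\end{theorem}

\begin{proof}
Split the last sum in \eqref{dec} according to the set $D$ defined in \eqref{zone}. The units in $D$ contribute $o_p(\sqrt N+M_*)$ by Lemma~\ref{dense}. Lemma~\ref{limit} gives the joint limit of the remaining terms.
\end{proof}

\begin{remark}\label{repair}
The failure in Theorem~\ref{thm:mean}(ii) can be avoided. For the $\lceil N/\log^3N\rceil$ largest $x_j$, replace $\widehat m_j$ by the response of the nearest sampled unit. Lemma~\ref{dense} covers the other units w.h.p. By (E1) below, each sampled unit is used $O(\log^2n)$ times. The replaced terms in \eqref{dec} thus have conditional variance $O(N/\log N)$ and total bias at most $C\log^2n\int_0^{\max x_j}|m'|=O(\log^3n)$. The limit $N(0,V)$ then holds for every $\beta$.
\end{remark}

\section{Illustration}\label{sec:ill}

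Take $\bF(x)=(1+x)^{-\alpha}$, so that $\beta=(1-\theta)/\alpha$. Within the range allowed by (A5), Theorem~\ref{thm:mean} and Corollary~\ref{cor} give the following comparison.

\begin{center}
\begin{tabular}{lccc}
\toprule
Kernel&$\theta$&Critical $\alpha$ at $h=N^{-1/5}$&Best $\ASE$ at $\alpha=2$\\
\midrule
Gaussian, Epanechnikov&$0$&$5/3$&$n^{-1/4}$\\
Gamma&$1/2$&$5/6$&$n^{-3/7}$\\
Width $h(1+x)$&$1$&none&$n^{-2/3}$\\
\bottomrule
\end{tabular}
\end{center}

The normal limit holds above the critical index and fails below it. The case $\alpha=1$ is Zipf's law, which approximately describes firm sizes (Axtell, 2001). There the Gaussian and Epanechnikov kernels fail for every admissible $\eta$, with error $n^{-2/5+o(1)}$ at $\eta=1/5$. The gamma kernel has the efficient normal limit for every $\eta<1/4$.

Theorem~\ref{thm:cauchy} also settles the critical case. For the Epanechnikov kernel $M_*\sim N(\alpha Nh)^{-1/(1+\beta)}$, and for the other two $h$ is replaced by $2h\sqrt{\log M}$. At their critical indices in the table, the Gaussian and gamma kernels still give a normal limit. The Epanechnikov kernel gives the convolution of a normal law and a Cauchy law.

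\section{Conclusion}\label{sec:con}

On the half-line, the associated kernel can determine the convergence rate of the model-assisted estimator and the validity of its confidence intervals. The gamma kernel halves the critical Pareto index. A kernel whose width grows linearly, or the modification in Remark~\ref{repair}, removes the transition.

The results are asymptotic and concern one auxiliary variable under SRSWOR. The rates in Theorems~\ref{thm:fit} and~\ref{thm:mean} are exact up to factors $n^{o(1)}$. Designs that sample the largest units with certainty need no predictions for those units, so the thresholds should depend on the design. Unequal inclusion probabilities and several auxiliary variables remain to be studied.

\section{Appendix}

Throughout, $\kappa>0$ is small and $c,C$ are positive constants. In $n^{C\kappa}$, the constant does not depend on $\kappa$. \emph{Negligible} means smaller than every power of $n$. We write $w_j=(w_{jk})_k$ and $b_j=\sum_kw_{jk}m(x_k)-m(x_j)$. By symmetry, the sampled and non-sampled $x$-values form two independent i.i.d.\ samples.

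With $v=-\log\bF(x)$ we have $dx/dv=L$. The derivatives of $\log L$, $\log(1+x)$ and $\log f$ with respect to $v$ are thus bounded, and tend to $\xi$, $\xi$ and $-1-\xi$. Hence $L$, $1+x$ and $f$ are regularly varying functions of $\bF$. Uniformly on $\{\bF\ge n^{-2}\}$,
\begin{equation}\label{rv}
L,\ 1+x=\bF^{-\xi}n^{o(1)},\qquad s\le hn^{o(1)}L,\qquad
\lambda:=nfs=(n\bF/M)^{1+\beta}n^{o(1)},
\end{equation}
the last relation holding for $x\ge1$. Since $L'$ is bounded, $f(t)\asymp f(x)$ when $|t-x|\le cL(x)$. The \emph{dense units} are
\begin{equation}\label{zone}
D=\{j\in U:\ n\bF(x_j)\ge n^\kappa M\}.
\end{equation}

Chernoff's inequality and union bounds show that the following hold w.h.p.
\begin{itemize}
\item[(E1)] Every interval $J$ contains between $nF(J)/2-\log^2n$ and $2nF(J)+\log^2n$ sample points. The same is true for population points, with $NF(J)$ in place of $nF(J)$.
\item[(E2)] For all $j\ne k$, $\bF(x_j)\ge n^{-1-\kappa}$, $|x_j-x_k|\ge n^{-3}$ and $|\epsilon_j|\le\log^2n$.
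\end{itemize}

Carbery and Wright (2001, Theorem 8) show that a polynomial $P$ of degree at most two in a log-concave random vector satisfies $\Pr(|P|\le t\,\E|P|)\le C\sqrt t$, with $C$ absolute. Together with Markov's inequality, this gives
\begin{equation}\label{cw}
P\approx\E(P\mid x_1,\dots,x_N,\cS)\qquad\text{for }P=\ASE\text{ and }P=(\yma-\overline y)^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
By \eqref{cw}, it suffices to find the order of $\sum_j(b_j^2+\|w_j\|_2^2)$. The lemmas used here follow the proof.

\paragraph{Step 1: Log-concave kernels.}
Lemmas~\ref{dense} and~\ref{sparse} give the upper bound in (i). Lemma~\ref{pair}(ii) gives the lower bound $M^2/n$. Lemma~\ref{dense} gives the lower bound $h^4$ when $\eta<1/3$, and otherwise $h^4\le M^2/n$.

\paragraph{Step 2: Upper bound for power kernels.}
Normalize so that $K_k\asymp(h+|u_k|)^{-a}$. Fix a unit $x=x_j$ and put $\tau=nf(x)=n^{1+o(1)}\bF(x)$. All population values are at most $n^{o(1)}$. Summing over dyadic shells up to distance $cL(x)$ with (E1) gives, for $d\le cL(x)$ and $0\le p\le4$,
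\begin{equation}\label{shell}
\sum_{|u_k|>d}K_k|u_k|^p\preceq(1+\tau d)d^{p-a}+n .
\end{equation}
Let $\ell=\sum_kw_{jk}^2/K_k$. By Lemma~\ref{alg}(i), any weights that reproduce affine functions give an upper bound on $\ell$. The line through the sample means on $[0,1]$ and $[2,3]$ gives $\ell\preceq1/n$.

If $\tau\ge n^{2\kappa}$, put $d=\max(h,n^\kappa/\tau)$. The line through the sample means on $[x+d,x+2d]$ and $[x+3d,x+4d]$ gives $\ell\le Cd^{a-1}/\tau$. We distinguish three cases.

\emph{Case $\tau\ge n^\kappa/h$.} Here $\|w_j\|_2^2\le Ch^{-a}\ell\le C/(\tau h)$. Taylor's formula, Cauchy--Schwarz and \eqref{shell} give
\[
b_j^2\le C\ell\sum_kK_ku_k^4\preceq h^4+nh^{a-1}/\tau .
\]
The sum of $1/\tau$ over these units has mean at most $n^{o(1)}$. Their total contribution is therefore $\preceq nh^4+nh^{a-1}+1/h$.

\emph{Case $\tau<n^{2\kappa}$.} W.h.p.\ there are at most $n^{3\kappa}$ such units, each at distance at least $n^{-6\kappa}$ from all other units. Hence $\sum_{k\ne j}|w_{jk}|\le(\ell\sum_{k\ne j}K_k)^{1/2}\le n^{C\kappa}$. The weights sum to one and $|b_j|\le C\|w_j\|_1$, so these units contribute at most $n^{C\kappa}$.

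\emph{Case $n^{2\kappa}\le\tau<n^\kappa/h$.} W.h.p.\ there are at most $n^{2\kappa}/h$ such units. Cauchy--Schwarz, \eqref{shell} and the two bounds on $\ell$ give $\sum_{|u_k|>d}|w_{jk}|\preceq1$. At most $Cn^\kappa$ sample points lie within distance $d$.

Let $r_2\le d$ be the distance to the second nearest sample point, let $g$ be the distance between the two nearest, and put $r=h+r_2$. Every weight except that of the nearest point is at most $C(\ell r^{-a})^{1/2}$ in absolute value. The line through the two nearest points gives $\ell\le C(r_2/g)^2r^a$. The line through the nearest point and a point of $[x+3d,x+4d]$ gives $\ell\le Cr^2d^{a-2}$. As the weights sum to one,
\[
\|w_j\|_1\le n^{C\kappa}(1+T_j),\qquad T_j=\min\{r_2/g,\ (d/r)^{(a-2)/2}\}.
\]
For a sampled unit, $T_j\le1$. For a non-sampled unit, let $t\ge1$ and $y=t^{-2/(a-2)}$. The event $T_j>t$ requires $\tau<n^\kappa y/h$. It also requires two sample points within $dy$ of $x$ and within $dy/t$ of each other, which has conditional probability at most $Cn^{2\kappa}y^2/t$. Therefore
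\[
\E\,\#\{j:T_j>t\}\le n^{C\kappa}h^{-1}t^{-(a+4)/(a-2)}.
\]
Put $\Lambda=h^{-(a-2)/(a+4)}$. W.h.p.\ no $T_j$ exceeds $n^{C\kappa}\Lambda$. Integrating the last display up to this level gives $\sum_jT_j^2\le n^{C\kappa}(1/h+\Lambda^2)$ w.h.p. This proves the upper bound in (ii).

\paragraph{Step 3: The classical terms.}
Fix a compact interval $J\subset(0,\infty)$ on which $m''\ne0$. For $x\in J$ and $p\le2$, the mean of $(nh)^{-1}\sum_kK(u_k/h)(u_k/h)^p$ tends uniformly to $f(x)\int v^pK$, and its variance is $O(1/(nh))$. Outside an event of probability $O(1/(nh))$, we thus have $w_{jk}\ge c/(nh)$ for $|u_k|\le h$, and $\|w_j\|_2^2\ge c/(nh)$.

For $a>5$, the same argument applied to the Taylor remainder of $m$ gives $|b_j|\ge ch^2$. By Markov's inequality, these bounds hold w.h.p.\ for half of the non-sampled units in $J$. For $a\le5$, the term $h^4$ is dominated by $h^{a-1}$.

\paragraph{Step 4: The term $h^{a-1}$.}
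We may assume $\eta<1/a$, since otherwise $h^{a-1}\preceq1/(nh)$. Let $p_n=h^{a-1}n^{-\kappa}$ and $\bF(x)\in[p_n,2p_n]$. Put $\widetilde K(t)=K\{(t-x)/h\}/K(x/h)$, which tends to $1$ for each fixed $t$.

The window $|t-x|\le cL(x)$ contributes at most $n^{o(1)}f(x)h^{1-a}\to0$ to $\int\widetilde K(1+t)^2f$. Outside the window, $L(t)\le C|t-x|$, so $\widetilde K(t)\le C\{1+t/L(t)\}^a$. This bound times $(1+t)^2$ is $f$-integrable because $\xi=0$. Dominated convergence gives, uniformly in such $x$,
\[
\int\widetilde K\varphi f\to\int\varphi f\qquad\text{for }\varphi(t)=1,\ t,\ t^2,\ m(t),\ tm(t).
\]
The corresponding sample averages have variance at most $n^{-1+o(1)}h^{-a}$. Hence the coefficients of the line fitted to the values $m(x_k)$ are w.h.p.\ arbitrarily close to those of the least squares line of $m$ under $f$. That line has nonzero slope, while $m$ is bounded and $x\to\infty$. So $|b_j|\ge1$ w.h.p.\ for half of the non-sampled units in this range, and $\ASE\succeq p_n$.

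\paragraph{Step 5: The term $\Lambda^2/n$.}
This term is dominated by $1/(nh)$ or $h^4$ unless $a>8$ and $\eta\ge(a+4)/(6a+12)$. In that case apply Lemma~\ref{pair}(i) with
\[
Q=h^{-(a+2)/(a+4)},\qquad r=h,\qquad g=n^\kappa h/\Lambda .
\]
Here $d=n^{o(1)}/Q$, $Qgr/d^2=n^{\kappa+o(1)}$ and $n\preceq Q^{a-2}$. For the resulting unit $j$ and pair $z<z'$, the line through the pair gives $\ell\le C(h/g)^2h^a$. By \eqref{shell}, the sample points outside the pair satisfy
\[
\Big(\sum|w_{jk}u_k|\Big)^2\le\ell\sum K_ku_k^2\preceq n^{-2\kappa}\Lambda^2h^aQ^{a-2}=n^{-2\kappa}h^2 .
\]
For these points $|x_k-z'|\le C|u_k|$. The identity $\sum_kw_{jk}(x_k-z')=x_j-z'$ then forces the weight of $z$ to be at least $ch/g=cn^{-\kappa}\Lambda$.

\paragraph{Step 6: Grids.}
Fix $\kappa$, and consider the largest failure probability over the grid. If it were not polynomially small, it would be $n^{-o(1)}$ along a subsequence of bandwidths with convergent exponents. This contradicts the preceding steps. A union bound over $n^{o(1)}$ bandwidths finishes the proof.
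\end{proof}

Parts (i) and (ii) of the next lemma are classical least squares identities. Part (ii) is Jacobi's representation; see Wu (1986).

\begin{lemma}\label{alg}
\textup{(i)} If $\rho=0$, then $w_j$ minimizes $\sum_kv_k^2/K_k$ subject to $\sum_kv_k(1,u_k)^\top=e_1$. If $\rho>0$, the constraint is replaced by the penalty $\rho^{-1}\|\sum_kv_k(1,u_k)^\top-e_1\|^2$. Under \textup{(A4)}, $\|w_j\|_2\le1$ for $j\in\cS$.

\textup{(ii)} Let $P_{kl}$ be the line through $(x_k,y_k)$ and $(x_l,y_l)$. Then
\begin{equation}\label{jac}
\widehat m_j=\frac{\sum_{k<l}K_kK_l(x_k-x_l)^2P_{kl}(x_j)+\rho\sum_kK_ky_k}{\sum_{k<l}K_kK_l(x_k-x_l)^2+\rho\sum_kK_k(1+u_k^2)+\rho^2}.
\end{equation}

\textup{(iii)} Under \textup{(A4)}, if $t$ lies between $x$ and $t'$, then $K_{x,h}(t')\le Ce^{-c|t'-t|/s(x)}K_{x,h}(t)$.
\end{lemma}

\begin{proof}
The normal equations give the characterization in (i). For $j\in\cS$, unit weight on $j$ has cost $1/K_j$, and $K_k\le K_j$; this gives the norm bound. Inverting the $2\times2$ matrix gives (ii). Log-concavity gives $K_{x,h}(t')K_{x,h}(x)\le K_{x,h}(t)K_{x,h}(x+t'-t)$, and (iii) follows from \eqref{env}.
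\end{proof}

\begin{lemma}\label{dense}
Assume \textup{(A1)--(A5)}, and let $D'\subseteq D$ depend only on $x_1,\dots,x_N$. Then
\[
\sum_{j\in D}R_j^2\preceq nh^4+M,\qquad\Big|\sum_{j\in D'}\Delta_jR_j\Big|\preceq\sqrt M+\sqrt{nh}+hM .
\]
If $\eta<1/3$, then also $\sum_{j\in D}b_j^2\succeq nh^4$.
\end{lemma}

\begin{proof}
Write $\lambda_j=\lambda(x_j)$. By \eqref{rv} and $s\ge h^2$, we have $\lambda_j\ge n^{\kappa/2}$ on $D$. Taking expectations, with \eqref{rv} and $\int_0^1dx/s\le C/h$, gives
\begin{equation}\label{lam}
\sum_{j\in D}\lambda_j^{-1}\preceq M,\qquad\sum_{j\in D}\lambda_j^{-1/2}\preceq\sqrt{n/h}+M .
\end{equation}
Fix $x=x_j$, $v_k=u_k/s$ and $\psi_k=sK_k(1,v_k)^\top$. Define
\[
G=\sum_{k\in\cS}\psi_k(1,v_k),\qquad T=\sum_{k\in\cS}\psi_k\{m(x_k)-m(x)\},\qquad\Omega=\mathrm{diag}(\rho s,\rho/s).
\]
Then $w_{jk}=e_1^\top(G+\Omega)^{-1}\psi_k$ and $b_j=e_1^\top(G+\Omega)^{-1}\{T-m(x)\Omega e_1\}$. If $\delta>0$, then $h^2\le s\le hn^{2+o(1)}$ by (A5), so $\|\Omega\|\preceq h$.

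Let $G^\circ$ and $T^\circ$ be the means of $G$ and $T$ for $n$ independent draws and fixed $x$. Terms with $|v_k|>\log^2n$ are negligible. On the remaining window $f\asymp f(x)$, and (A3) gives $|m(x_k)-m(x)|\le Ch|v_k|$, with Taylor remainder at most $Ch^2v_k^2$. By \eqref{env}, both eigenvalues of $G^\circ$ are of order $\lambda_j$, and $\|T^\circ\|\le Ch\lambda_j$. Bernstein's inequality, conditionally on $x_j$, gives simultaneously on $D$
\[
\|G-G^\circ\|\preceq\lambda_j^{1/2},\qquad\|T-T^\circ\|\preceq h\lambda_j^{1/2}.
\]
Set $b_j^\circ=e_1^\top(G^\circ)^{-1}T^\circ$ and, for all $k\in U$, $w_{jk}^\circ=e_1^\top(G^\circ)^{-1}\psi_k$. These do not depend on $\cS$. Let $\phi_{jk}=\lambda_j^{-1}\mathbf 1\{|v_k|\le\log^2n\}$. Up to negligible terms,
\begin{equation}\label{approx}
|b_j^\circ|\le Ch^2,\quad|b_j-b_j^\circ|\preceq h\lambda_j^{-1/2},\quad|w_{jk}^\circ|\le C\phi_{jk},\quad|w_{jk}-w_{jk}^\circ|\preceq\lambda_j^{-1/2}\phi_{jk},
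\end{equation}
the last bound being for $k\in\cS$.

The row sums of $\phi$ are $\preceq1$ by (E1). The column sums over $j\in D$ are also $\preceq1$. Indeed, given $x_k=t$, the terms with $j\ne k$ are independent, lie in $[0,1]$, and have total mean at most
\[
C\int\mathbf 1\{|t-x|\le s(x)\log^2n\}\frac{dx}{s(x)}\le C\log^2n .
\]
For the gamma scale, this integral is bounded by substituting $\sqrt{x+h^2}$. For the other scales, $s(x)\asymp s(t)$ on the range of integration.

The first claim now follows from \eqref{lam}, \eqref{approx} and Markov's inequality. For the second, under SRSWOR, $\E(\sum_j\Delta_jt_j)^2\le C\sum_jt_j^2$ for fixed numbers $t_j$. With sums in $j$ over $D'$, this yields
\begin{gather*}
\Big|\sum_j\Delta_jb_j\Big|\preceq\sqrt n\,h^2+h\sum_j\lambda_j^{-1/2}\preceq\sqrt{nh}+hM,\\
\sum_{k\in\cS}\Big(\sum_j\Delta_jw_{jk}\Big)^2\preceq\sum_{j,k}\phi_{jk}^2+\sum_k\Big(\sum_j\lambda_j^{-1/2}\phi_{jk}\Big)^2\preceq\sum_j\lambda_j^{-1}\preceq M .
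\end{gather*}
These bound the conditional mean and variance of $\sum_j\Delta_jR_j$.

Finally, let $\mu_p=\int v^psK_{x,h}(x+sv)\,dv$. On a compact interval in $(0,\infty)$ where $m''\ne0$, we have $\mu_1\to0$, $\mu_2\ge c$ and $|\mu_3|\le C$. Hence $b_j^\circ=m''(x)s^2\mu_2/2+o(h^2)$ there. If $\eta<1/3$, then $h\lambda_j^{-1/2}$ is polynomially smaller than $h^2$ on this interval, which proves the last claim.
\end{proof}

Order the population values as $z_1>\dots>z_N$, and let $i(j)$ be the rank of unit $j$. We use the representation
\[
\bF(z_i)=\frac{E_1+\dots+E_i}{E_1+\dots+E_{N+1}},
\]
where the $E_i$ are independent standard exponential variables.

\begin{lemma}\label{sparse}
Assume \textup{(A1)--(A5)}. There is $\nu=n^{C\kappa}$ such that the following hold w.h.p. For $j\notin D$, all normalized terms of \eqref{jac} involving a unit more than $\nu$ ranks from $j$ are negligible. Moreover,
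\[
\sum_{j\notin D}(\|w_j\|_1+|R_j|)\le n^{C\kappa}M,\qquad\max_{j\in\cS\setminus D}(\|w_j\|_1+|R_j|)\le n^{C\kappa}.
\]
\end{lemma}

\begin{proof}
Let $t$ be the second nearest sample point on one side of $x_j$. Call a point on that side \emph{remote} if it lies more than $s(x_j)\log^2n$ beyond $t$. If that side has fewer than two sample points, none is remote, and (E1) shows that it contains $O(\log^2n)$ units.

In any term of \eqref{jac}, a remote point can be replaced by one of the two nearest points on its side, chosen different from its partner. By Lemma~\ref{alg}(iii) and (E2), the original term is negligible relative to the new term in the denominator.

By (E1), the $F$-mass between $x_j$ and $t$ is $O(\log^2n/n)$. By (E2), their values of $\bF$ differ by a factor at most $n^{2\kappa}$. Hence $s(x_j)\log^2n\le n^{C\kappa}s(t)\le cL(t)$. The interval of this length beyond $t$ has mass at most $n^{C\kappa}\lambda(t)/n\le n^{C\kappa-1}$. By (E1), all points that are not remote lie within $\nu=n^{C\kappa}$ ranks of $j$.

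Over these ranks, $\bF$ and therefore $f$ vary by a factor at most $n^{C\kappa}$. Thus
\begin{equation}\label{gap}
n^{-C\kappa}E_i\le Nf(x_j)(z_{i-1}-z_i)\le n^{C\kappa}E_i .
\end{equation}
The coefficients of $P_{kl}(x_j)$ have absolute sum $(|u_k|+|u_l|)/|x_k-x_l|$. Since $\max_iE_i\le\log^2n$ w.h.p., \eqref{jac} gives
\[
\|w_j\|_1\le n^{C\kappa}\sum_{|i-i(j)|\le\nu}E_i^{-1}.
\]
Units outside $D$ have rank at most $Cn^\kappa M$. Also $\sum_{i\le p}E_i^{-1}\preceq p$ for $p\le N$, by truncation at $E_i=n^{-2}$ and Markov's inequality. This bounds $\sum_{j\notin D}\|w_j\|_1$. For sampled $j$, combine $\|w_j\|_2\le1$ with the localization. The bounds on $R_j$ follow from $|R_j|\le C(1+\|w_j\|_1)\log^2n$.
\end{proof}

\begin{lemma}\label{pair}
Assume \textup{(A1)} and \textup{(A2)}. Let $n^c\le Q\le n^{1-c}$, $\mathcal I=\{x:Q\le n\bF(x)\le2Q\}$ and $d=|\mathcal I|/Q$.

\textup{(i)} Let $0<g\le r\le d/12$. Call sample points $z<z'$ in $\mathcal I$ an isolated pair if $g\le z'-z\le2g$ and no other sample point is within $d/3$ of them. With probability at least $\{1+C/n+Cd^2/(Qgr)\}^{-1}$, some non-sampled unit lies in $[z-2r,z-r]$ for an isolated pair.

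\textup{(ii)} Assume also \textup{(A4)} and \textup{(A5)}, and take $Q=Mn^{-\kappa}$. Let either $1\le\Lambda\le Q$, or $\theta\le1/2$ and $\Lambda=nM^{-3/4}$. With probability at least $(1-n^{-c})/(1+n^{C\kappa}\Lambda/M)$,
\[
\max_j\|w_j\|_2\ge\Lambda/3\qquad\text{and}\qquad\max_k|\Gamma_k|\ge n^{-\kappa}\Lambda .
\]
\end{lemma}

\begin{proof}
(i) On $\mathcal I$ we have $nf\asymp1/d$. Take $\lfloor Q\rfloor$ disjoint cells of length $d$. Let $X$ count the cells that contain exactly two sample points and one non-sampled point, placed as in the statement, with the pair in the middle third. Each cell qualifies with probability of order $gr/d^2$. By the multinomial formula, the joint probability for two cells is at most $1+C/n$ times the product. The claim follows from $\Pr(X>0)\ge(\E X)^2/\E X^2$.

(ii) On $\mathcal I$, the width $s$ is constant up to a bounded factor, and $s/d=n^{-(1+\beta)\kappa+o(1)}$. Apply (i) with $r$ a small multiple of $\min_{\mathcal I}s$ and $g=r/\Lambda$. Then $d^2/(Qgr)\le n^{C\kappa}\Lambda/M$.

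At a target $x\in[z-2r,z-r]$, the pair contributes at least $c\Lambda^{-2}$ to the denominator of \eqref{jac}. Terms involving other points are negligible by \eqref{env}. The ridge terms have relative size at most $C\Lambda^2\rho(s+1/s)$. This is polynomially small in both cases:
\begin{itemize}
\item If $\Lambda\le Q$ and $\delta>0$, then $\Lambda^2\rho s\le hn^{o(1)}$ because $\xi\le2$. Also $\Lambda^2\rho/s\le CM^2/(n^2h)$, whose exponent $\eta-2(1-\eta)/(1+\beta)$ is negative by (A5).
\item If $\theta\le1/2$, then $1/M\le s\le h^2Mn^{C\kappa}$. For $\Lambda=nM^{-3/4}$ the relative size is at most $n^{C\kappa}M^{-1/2}$.
\end{itemize}
The weight of $z$ at target $x$ is therefore, uniformly on the interval,
\[
\frac{z'-x}{z'-z}+O(n^{-c}\Lambda).
\]
This proves the first inequality.

For the second, take the non-sampled unit with the smallest label in the union of these disjoint intervals. Condition on the interval containing it and on all other $x$-values. Its position has density at most $C/r$. For the unit $k$ located at $z$, the coefficient $\Gamma_k$ equals the last display plus a quantity fixed by the conditioning. So $|\Gamma_k|<n^{-\kappa}\Lambda$ has conditional probability at most $C(n^{-\kappa}+n^{-c})$.
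\end{proof}

\begin{lemma}\label{limit}
Under the assumptions of Theorem~\ref{thm:cauchy}, and for $\kappa$ small, $-M_*^{-1}\sum_{j\notin D}\Delta_jR_j$ converges to the Cauchy law with scale $c_*$. It is asymptotically independent of $N^{-1/2}\sum_j\Delta_j\epsilon_j$.
\end{lemma}

\begin{proof}
Only ranks up to $n^{2\kappa}M=o(N)$ matter. Their sampling indicators are within total variation $O(n^{2\kappa}M/N)$ of independent Bernoulli variables with mean $n/N$ (Diaconis and Freedman, 1980). We use this approximation for probabilities involving those ranks.

\paragraph{Step 1: Reduction to close pairs.}
The biases sum to $o_p(M_*)$. For the Epanechnikov kernel, this follows from Lemma~\ref{sparse} and $|m|\le n^{-c}$ on the relevant ranks. If $\delta=0$, the bias of each $P_{kl}(x_j)$ is at most $2|u_k|\sup|m'|$, with the supremum over the local range. Then \eqref{gap}, (A3) and $(1+x)f\ge c\bF$ give $|b_j|\le n^{C\kappa}/i(j)$, which suffices.

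Call $i$ \emph{close} if ranks $i-1$ and $i$ are both sampled and $E_i\le M^{-0.9}$. By first moment bounds, with probability tending to one:
\begin{itemize}
\item there are at most $n^{C\kappa}M^{0.1}$ close indices, all larger than $M^{0.8}$;
\item whenever $E_i\le M^{-0.9}$, every other $E_l$ with $|l-i|\le3\nu$ exceeds $M^{-0.2}$.
\end{itemize}
Near a close index, regular variation then gives $Nf(z_i)(z_{l-1}-z_l)=\{1+o_p(1)\}E_l$ uniformly.

For non-sampled $j$, remove the terms of the close pairs from the numerator of \eqref{jac}. Every remaining local pair spans a spacing larger than $M^{-0.9}$. As in Lemma~\ref{sparse}, the remaining noise, including that from sampled $j$, has conditional variance at most
\[
n^{C\kappa}\sum_{i\le n^{2\kappa}M}\{1+\min(E_i^{-2},M^{1.8})\}=O_p(n^{C\kappa}M^{1.9})=o_p(M_*^2).
\]

\paragraph{Step 2: The units that use a close pair.}
Let $p_{ji}$ be the normalized coefficient of close pair $i$ in \eqref{jac}. Call the nearest sample points on its two sides its \emph{neighbours}. Suppose that $K_{x_j,h}(z_i)\le MK_{x_j,h}(t)$ for a neighbour $t$. Comparison with the pair $(z_{i-1},t)$ gives $p_{ji}\le CM\cdot M^{-1.8}/M^{-0.4}=CM^{-0.4}$. By the bound on $\sum_iE_i^{-1}$, all such terms contribute $O_p(n^{C\kappa}M^{0.6})$, and we discard them.

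For each retained $j$, unimodality puts $x_j$ between the neighbours. The kernel at each neighbour is below $1/M$ times its maximum, so both neighbours are at distance at least $cW(z_i)$ from $x_j$. For the gamma kernel we use here that
\begin{equation}\label{gauss}
\log\{K_{x,h}(t)/K_{x,h}(x)\}=-\{1+o(1)\}(t-x)^2/(2s^2)\qquad(x\to\infty,\ t/x\to1).
\end{equation}
Write $\epsilon_{(i)}$ for the error at rank $i$. The noise in the line through pair $i$ is
\[
\sigma\epsilon_{(i)}+\sigma(\epsilon_{(i-1)}-\epsilon_{(i)})\frac{x_j-z_i}{z_{i-1}-z_i}.
\]
The first terms contribute $O_p(n^{C\kappa}M^{0.1})$ in total. We obtain
\begin{equation}\label{red}
-\sum_{j\notin D}\Delta_jR_j=\sum_{i\text{ close}}\frac{\sigma(\epsilon_{(i-1)}-\epsilon_{(i)})H_i}{E_i}+o_p(M_*),\qquad
H_i=\frac{E_i}{z_{i-1}-z_i}\sum_{j\text{ retained}}p_{ji}(x_j-z_i).
\end{equation}

\paragraph{Step 3: Truncation.}
Let $\mu_i$ be the value of $NfW$ at the point where $N\bF=i$. Regular variation gives $\mu_i\to v^{1+\beta}$ when $i/M_*\to v>0$, and $\mu_i\ge c(i/M_*)^{1/2}$ for $i\ge M_*$.

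Let $N_i$ be the number of ranks between the neighbours. Let $G_i$ be one plus the sum of the spacings $E_l$, $l\ne i$, between them. Both have exponential tails and are independent of $E_i$. By Step 2,
\[
|H_i|\le Y_i:=CN_iG_i\mathbf 1\{G_i\ge c\mu_i\},\qquad\E(Y_i+Y_i^2)\le Ce^{-c\mu_i}.
\]
For $T>1$, let $\mathcal B_T$ consist of the indices with $1/T\le i/M_*\le T$ and $M_*E_i\le T$. Integrating over $E_i$ gives
\[
\E\sum_{i\notin\mathcal B_T}\min\Big\{1,\frac{Y_i^2}{M_*^2E_i^2}\Big\}
\le\frac C{M_*}\sum_{i/M_*\notin[1/T,T]}e^{-c\mu_i}+\frac C{TM_*}\sum_ie^{-c\mu_i}.
\]
The right side tends to zero as $N\to\infty$ and then $T\to\infty$. The close pairs are disjoint, so their errors are independent. Conditional Chebyshev's inequality shows that the indices outside $\mathcal B_T$ can be dropped from \eqref{red}, divided by $M_*$, in this double limit.

\paragraph{Step 4: The Poisson limit.}
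The points $(i/M_*,M_*E_i)$ for close $i\in\mathcal B_T$ converge to a Poisson process of intensity $q^2$ on $[1/T,T]\times[0,T]$. Their ranks are more than $3\nu$ apart with probability tending to one. Conditioning on the small spacings shifts the other exponential spacings by at most $T/M_*$. Hence the configurations around these pairs, in units $d=1/\{Nf(z_i)\}$, converge to independent copies of $(A,B,\Pi)$.

Fix such a configuration, with $\mu=v^{1+\beta}$ and $x_j=z_i+ud$ between the neighbours. The gap of the pair is $dM^{-1+o(1)}$. We claim that $p_{ji}\to\mathbf 1\{u\in\mathcal C_\mu\}$, except on boundary cases of probability zero.

For the Epanechnikov kernel, $p_{ji}=0$ if the window misses the pair, and $p_{ji}\to0$ if it also contains a neighbour. If it contains only the pair, the ridge terms have relative size $M^2n^{-2+o(1)}/h\to0$. This is the claim.

For the other two kernels, \eqref{gauss} shows that the term joining the nearer neighbour to a point of the pair, divided by the term of the pair, is
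\[
M^{2\{1-(\varrho(u)^2-u^2)/\mu^2\}+o(1)} .
\]
This diverges outside the closure of $\mathcal C_\mu$. Inside $\mathcal C_\mu$, both neighbours have kernel value at most $M^{-2-c}K_{x_j,h}(z_i)$. Lemma~\ref{alg}(iii) and (E1) then give
\[
\sum_{l\text{ outside the pair}}K_l\{d^2+(x_l-z_i)^2\}\le M^{-2-c+o(1)}K_{x_j,h}(z_i)\,d^2 .
\]
All other terms of the denominator of \eqref{jac} are together of smaller order than that of the pair, and the claim follows.

Thus the $H_i$ converge to independent copies of $H(v^{1+\beta})$. The characteristic function at $\omega$ of the truncated sum, divided by $M_*$, converges to
\[
\exp\Big[-q^2\int_{1/T}^T\!\int_0^T\E\Big\{1-\cos\frac{\omega\sigma(\epsilon_1-\epsilon_2)H(v^{1+\beta})}t\Big\}\,dt\,dv\Big].
\]
Since $\int_0^\infty\{1-\cos(y/t)\}\,dt=\pi|y|/2$, this tends to $e^{-c_*|\omega|}$ as $T\to\infty$. The set $\mathcal C_\mu$ has positive length with positive probability, and it is empty unless $A+B>2\mu$. Hence $0<\E|H(\mu)|\le Ce^{-c\mu}$ and $0<c_*<\infty$.

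Finally, the truncated sum involves $O_p(1)$ errors, whose indices are determined by the $x_j$ and $\cS$. Deleting them changes $\sum_j\Delta_j\epsilon_j$ by $O_p(1)$. The rest of that sum is conditionally independent of them and has the same conditional normal limit. This proves the asymptotic independence.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

An Z, Dagdoug M, Haziza D, Till\'e Y (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Axtell RL (2001). Zipf distribution of U.S. firm sizes. \emph{Science} 293:1818--1820.

Breidt FJ, Opsomer JD (2000). Local polynomial regression estimators in survey sampling. \emph{Ann Statist} 28:1026--1053.

Carbery A, Wright J (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math Res Lett} 8:233--248.

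Chen SX (2002). Local linear smoothers using asymmetric kernels. \emph{Ann Inst Statist Math} 54:312--323.

Cheng MY, Hall P, Titterington DM (1997). On the shrinkage of local linear curve estimators. \emph{Stat Comput} 7:11--17.

Diaconis P, Freedman D (1980). Finite exchangeable sequences. \emph{Ann Probab} 8:745--764.

Fan J (1993). Local linear regression smoothers and their minimax efficiencies. \emph{Ann Statist} 21:196--216.

Genest C, Ouimet F (2025). Local linear smoothing for regression surfaces on the simplex using Dirichlet kernels. arXiv:2408.07209.

Godambe VP, Joshi VM (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann Math Statist} 36:1707--1722.

Hall P, Marron JS (1997). On the role of the shrinkage parameter in local linear smoothing. \emph{Probab Theory Related Fields} 108:495--516.

Horvitz DG, Thompson DJ (1952). A generalization of sampling without replacement from a finite universe. \emph{J Amer Statist Assoc} 47:663--685.

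S\"arndal CE, Swensson B, Wretman J (1992). \emph{Model Assisted Survey Sampling}. Springer, New York.

Seifert B, Gasser T (1996). Finite-sample variance of local polynomials: analysis and solutions. \emph{J Amer Statist Assoc} 91:267--275.

Som\'e SM, Dimzour\'e I (2026). Model-assisted estimation of the finite population mean via local linear regression with associated kernels. arXiv:2610.40163.

Viel S (2026). Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027.

Wu CFJ (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \emph{Ann Statist} 14:1261--1295.

\endgroup
\end{document}
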